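\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Bayesian Learner Need Not Know the Noise:\\ Noisy Binary Search up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the expected number of comparisons needed to search $n$ ordered positions with error probability $\delta$, when each answer is right with probability $p$. We treat two settings:
\begin{itemize}
\item The algorithm is not told $p$. We reduce the problem, in both directions, to testing a single coin for bias at level $\delta/(n-1)$. The two minimax costs differ by $o(1)$ when $\delta\ln n\to0$. For $\delta\le1/\ln n$ the optimum is $(\ln\frac n\delta+\frac12\ln\ln\frac n\delta)/I(p)$ up to an additive constant, where $I(p)$ is the capacity of one query. This also holds for $k$ parallel comparisons with symmetric noise.
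\item The algorithm is told $p$. We determine the complexity up to $O(1/I(p))$, with an absolute constant, for all $n\ge3$, all $p$ and all $\delta\le1/2$.
\end{itemize}
Both results strengthen the main theorem of Ben-Or and Hassidim \cite{BH07}. The second also sharpens the $(1\pm o(1))$ bounds of Gu and Xu \cite{GX23}.
\end{abstract}

\section{Introduction}

In noisy binary search a target is hidden in one of $n$ ordered cells (see \cite{Hor63,BZ74,FRPU94,BH07,DLU21,GX23}). A query cuts the list in two and asks which side holds the target. Each answer is right with probability $p>1/2$, independently of the others. The goal is to name the target with error probability at most $\delta$, using few queries in expectation.

The sharpest algorithms for this problem use the value of $p$, both to weigh the answers and to decide when to stop. When a comparison is a laboratory experiment or an unreliable software test, this value is rarely available. We call an algorithm \emph{$\delta$-universal} if it does not receive $p$, and for every target and every $p$ it returns a wrong cell with probability at most $\delta$.

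We also consider the variant of \cite{BH07} in which $k$ comparisons are made at once. A query then cuts the list into $K=k+1$ intervals. We take the noise to be symmetric: the right interval is reported with probability $p\in(1/K,1)$, and otherwise a uniformly random wrong one is. Logarithms are natural, and
\[
I(p)=\ln K+p\ln p+(1-p)\ln\frac{1-p}{k}.
\]
For $k=1$ we also write $D(p)=(2p-1)\ln\frac p{1-p}$.

\subsection{Previous Results}

For known $p$, querying the posterior median goes back to Horstein \cite{Hor63}. Burnashev and Zigangirov \cite{BZ74} rounded the median at random and obtained $(\ln\frac n\delta+\ln\frac p{1-p})/I(p)$ expected queries. The main theorem of \cite{BH07} gives $\ln n/I(p)$ plus an additive term, which is $O(\ln\ln n\cdot\ln\frac1\delta)/I(p)$ or $O((\ln\ln n)^2+\ln\frac1\delta)/I(p)$ according to the range of $\delta$. Dereniowski, {\L}ukasiewicz and Uzna\'nski \cite{DLU21} found gaps in that analysis and repaired them. The best bounds we know of are those of Gu and Xu \cite{GX23}, who showed that for fixed $p$ the complexity is
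\[
(1\pm o(1))\left((1-\delta)\frac{\ln n}{I(p)}+\frac{2\ln(1/\delta)}{D(p)}\right).
\]
This does not decide whether a $\ln\ln n$ term is needed. If arbitrary questions replace comparisons, the problem becomes channel coding with feedback. There Yavas \cite{Yav26} recently showed that such a term is needed for constant $\delta$, and determined it up to $o(\ln\ln n)$.

For unknown $p$ the closest results also come from coding. Shayevitz and Feder \cite{SF08} reach capacity, to first order, with a universal form of Horstein's scheme. For constant $\delta$, Yavas and Tan \cite{YT24} obtain $(1-\delta)(\ln n+(\frac32+o(1))\ln\ln n)/I(p)$ with random codes, whose questions are not comparisons. We know of no matching lower bound for unknown $p$ beyond the leading order. Testing a single coin of unknown bias is well understood \cite{Rob70,Pol78,FT12}. Such tests were used inside bisection in \cite{FHW16}, with one test for each queried point. We run one for each candidate cell, so that every answer serves all the tests.

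\subsection{Our Results}

The idea is to let every cell bet that the next answer will agree with it. The target wins more often than chance, and its capital grows. We cut the list where the \emph{bets} are balanced, which ensures that the wrong cells together gain nothing in expectation, whatever $p$ is. The first cell to multiply its capital by $n/\delta$ is returned. When the bets are Bayesian we get the following. Hidden constants depend only on $k$, unless a subscript says otherwise.

\begin{thm}\label{main}
Let $n\ge2$, $0<\delta\le1/2$ and $\Lambda=\ln(n/\delta)$. There is a $\delta$-universal algorithm which, for every target and every $p\in(1/K,1)$, makes at most
\[
\frac{\Lambda+\frac12\ln\Lambda+O\big(\ln\ln\frac{3}{p-1/K}\big)}{I(p)}
\]
queries in expectation. Conversely, every $\delta$-universal algorithm has a target on which, for every $s>0$, it makes at least $(1-\delta)(\Lambda+\frac12\ln\Lambda-s)/I(p)$ queries in expectation for all $p$ outside a set of Lebesgue measure $O(e^{-s})$.
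\end{thm}

If $\delta\le1/\ln n$ then $\delta\Lambda\le2$, and the gap between the two bounds does not grow with $n$ or $1/\delta$. For constant $\delta$ a gap of order $\ln\ln n$ remains, which we do not close.

Behind Theorem \ref{main} is a much finer statement. A \emph{test} is a possibly randomized rule that reads tosses of a coin with heads probability $p$, and stops at a time $\tau\le\infty$. Its \emph{level} is the probability that it ever stops when $p=1/K$. For a compact interval $J\subset(1/K,1)$ put
\[
C_J(\alpha)=\inf_{\text{tests of level}\le\alpha}\ \sup_{p\in J}I(p)\,\E_p\tau,
\qquad
Q_J(n,\delta)=\inf_{\delta\text{-universal}}\ \max_i\ \sup_{p\in J}I(p)\,\E_{i,p}T,
\]
where $i$ is the target and $T$ is the number of queries. A \emph{general question} splits the cells into $K$ arbitrary sets, and is answered with the same noise.

\begin{thm}\label{exact}
Let $n\ge2$ and $0<\delta\le1/2$.
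\begin{enumerate}
\item For every $\delta$-universal algorithm $\mathcal A$ that asks general questions there is a $\delta$-universal algorithm $\mathcal B$ that uses only comparisons, such that for all $i$, $p$ and $t$,
\[
\Prb_{i,p}(\mathcal B\text{ halts within $t$ queries})\ \ge\ \Prb_{i,p}(\mathcal A\text{ returns $i$ within $t$ queries}).
\]
\item Whether or not general questions are allowed,
\[
C_J\Big(\frac{\delta}{n-1}\Big)-O_J\Big(\delta\ln\frac n\delta\Big)\ \le\ Q_J(n,\delta)\ \le\ C_J\Big(\frac{\delta}{n-1}\Big).
\]
\end{enumerate}
\end{thm}

Thus when $\delta\ln n\to0$, the minimax cost of the search equals that of a one-coin stopping problem up to $o(1)$, and the restriction to comparisons costs only $o(1)$.

The same way of cutting the list, together with a new lower bound, settles the original problem up to an additive constant.

\begin{thm}\label{known}
Let $k=1$, $n\ge3$, $0<\delta\le1/2$, and let $p\in(1/2,1)$ be known. Among algorithms that err with probability at most $\delta$ on every target, the optimal expected number of queries on the worst target is
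\[
(1-\delta)\left(\frac{\ln n}{I(p)}+\frac{2\ln\left(\frac1\delta+\ln n\right)}{D(p)}\right)\pm O\left(\frac1{I(p)}\right),
\]
where the hidden constant is absolute.
\end{thm}

So for constant $\delta$ the $\ln\ln n$ term is necessary, and its coefficient is $2(1-\delta)/D(p)$.

Section 2 proves Theorems \ref{main} and \ref{exact}. Section 3 gives the algorithm for known noise, and Section 4 the matching lower bound. The appendix proves the two facts about coin tests that we use.

\section{Search With Unknown Noise}

\subsection{Problem Settings}

The cells are $1,\dots,n$ and the target is $i$. A query is a nondecreasing map $x:\{1,\dots,n\}\to\{0,\dots,k\}$, and a general question is an arbitrary map between these sets. The answer $y$ equals $x(i)$ with probability $p$, and equals each other value with probability $q=(1-p)/k$. Put $u=1/K$ and $\lambda=p-q$, so that $u=q+\lambda/K$. At $p=u$ the answers would be uniformly random.

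The \emph{record} of cell $j$ is the bit string $z^j$ whose $t$'th bit is $\one[y_t=x_t(j)]$. Whatever the algorithm does, the bits in the record of the target are independent, and each is $1$ with probability $p$. We write $\Prb_p,\E_p$ for such a sequence of bits.

We use Wald's identity and Ville's inequality throughout. The latter says that a nonnegative supermartingale that starts at $a$ ever reaches $c$ with probability at most $a/c$.

\medskip\noindent{\bf Definitions.} A \emph{score} is a nonnegative function $v$ on finite bit strings such that, for all $z$,
\[
v(z)=u\,v(z1)+(1-u)\,v(z0)\qquad\text{and}\qquad b(z):=v(z1)-v(z0)\ge0 .
\]
We call $b(z)$ the \emph{bet}, since appending a bit $\zeta$ changes the score by $b(z)(\zeta-u)$. The test $\tau(v)$ stops as soon as $v\ge1$. By Ville's inequality its level is at most $v(\emptyset)$.

The main example comes from a prior $\pi$ on $(u,1)$. If $z$ has $m$ ones and $m'$ zeros, let
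\begin{equation}\label{mix}
M(z)=\int\Big(\frac{p'}{u}\Big)^{m}\Big(\frac{1-p'}{1-u}\Big)^{m'}d\pi(p').
\end{equation}
This is a score with $M(\emptyset)=1$. For a learner who has a uniform prior on the target and the prior $\pi$ on $p$, the posterior probability of cell $j$ is proportional to $M(z^j)$.

\subsection{Algorithm}

Each cell $j$ is given a score $v_j$. We would like to split the total bet into $K$ equal parts, but a dividing point may fall inside a cell. We then round at random. This rounding, applied to posterior probabilities, is due to \cite{BZ74}; see \cite{SF11,NJW15} for larger alphabets.

\medskip\noindent\fbox{\begin{minipage}{0.95\linewidth}
\begin{enumerate}
\item If $v_j(z^j)\ge1$ for some $j$, return such a $j$.
\item Let $b_j$ be the current bet of cell $j$ and let $S=\sum_jb_j$. Divide $[0,K]$ into $n$ consecutive intervals of lengths $Kb_j/S$. Independently for each $j$, draw $\xi_j$ uniformly from the $j$'th interval and set $x(j)=\min(\lfloor\xi_j\rfloor,k)$. If $S=0$, let $x$ be any query.
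\item Ask $x$, extend all the records, and go to step 1.
\end{enumerate}
\end{minipage}}\medskip

Since $\xi_1\le\dots\le\xi_n$, the map $x$ is a legal query. A neighbor of the target will agree with most of the answers, so a single wrong cell may well gain. The next lemma shows that the wrong cells as a group do not.

\begin{lem}\label{cut}
Let $x$ be drawn as in step 2 from any numbers $b_1,\dots,b_n\ge0$, and let $y$ be the answer. For every target $i$ and every $p\ge u$,
\[
\E\sum_{j\ne i}b_j\big(\one[y=x(j)]-u\big)\le0 .
\]
\end{lem}
\begin{proof}
Assume $S>0$. The intervals tile $[0,K]$, so $\sum_jb_j\Prb(x(j)=a)=S/K$ for each label $a$. Let $\rho_a=\Prb(x(i)=a)$. By independence, and since $\sum_a\rho_a^2\ge1/K$,
\[
\E\sum_{j\ne i}b_j\one[x(j)=x(i)]=\sum_a\rho_a\Big(\frac SK-b_i\rho_a\Big)\le\frac{S-b_i}{K}.
\]
Given $x$, the probability that $y=x(j)$ is $q+\lambda\one[x(j)=x(i)]$, which equals $u+\lambda(\one[x(j)=x(i)]-1/K)$. Multiply by $b_j$, sum over $j\neq i$, and use $\lambda\ge0$.
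\end{proof}

\begin{lem}\label{run}
For every target $i$ and every $p\ge u$, the algorithm returns a wrong cell with probability at most $\sum_{j\ne i}v_j(\emptyset)$. Moreover $\Prb_{i,p}(T\le t)\ge\Prb_p(\tau(v_i)\le t)$ for all $t$.
\end{lem}
\begin{proof}
By Lemma \ref{cut}, $\sum_{j\ne i}v_j(z^j)$ is a nonnegative supermartingale. It is at least $1$ when a wrong cell is returned, so Ville's inequality gives the first claim. For the second, the algorithm halts no later than the test $\tau(v_i)$ does on the record of the target.
\end{proof}

Now take $v_j=(\delta/n)M$ for all $j$. By Lemma \ref{run} the algorithm is $\delta$-universal, and $\E_{i,p}T\le\E_p\tau(e^{-\Lambda}M)$. With the prior of Lemma \ref{testupper}, this is the upper bound of Theorem \ref{main}.

\medskip\noindent{\bf Implementation Notes.} After $t$ queries the cells form at most $kt+1$ segments with a common record, and at most $k$ cells need a random choice in step 2. A step therefore takes $O(kt+k)$ arithmetic operations and evaluations of (\ref{mix}). Queries with empty parts can be avoided when $n\ge K$, because refining the partition only decreases the indicators $\one[x(j)=x(i)]$ in Lemma \ref{cut}. Given a distribution $\mu$ on the cells, the scores $v_j=\delta\mu_jM$ give the same guarantees with $\Lambda=\ln\frac1{\delta\mu_i}$.

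\subsection{Using an Arbitrary Test}

Lemma \ref{cut} needs nonnegative bets. We now show that this is no restriction, by a version of the shifting technique of extremal set theory (see \cite{Kle66}).

\begin{lem}\label{shift}
For every test $\tau$ of level $\alpha$ there is a random score $v$, independent of the bits, such that $\E v(\emptyset)=\alpha$ and $\Prb_p(\tau(v)\le t)\ge\Prb_p(\tau\le t)$ for all $t$ and all $p\ge u$.
\end{lem}
\begin{proof}
Let $f$ be a function of finitely many bits. Write $f^0,f^1$ for its restrictions to $z_s=0$ and $z_s=1$, and let $\bar f=uf^1+(1-u)f^0$. Define $\Phi_sf$ by
\[
(\Phi_sf)^0=\min(f^0,\bar f),\qquad(\Phi_sf)^1=\max(f^1,\bar f).
\]
Where $f^0\le f^1$ nothing changes, and elsewhere both values become $\bar f$. Hence $\Phi_sf$ is nondecreasing in $z_s$, $\E_u\Phi_sf=\E_uf$, and $\E_p\Phi_sf\ge\E_pf$ for $p\ge u$. Both displayed expressions are nondecreasing in $(f^0,f^1)$. Therefore $\Phi_s$ preserves inequalities between functions, and it preserves monotonicity in the other bits.

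Let $f_t=\Prb(\tau\le t\mid z_1,\dots,z_t)$ and $g_t=\Phi_t\cdots\Phi_1f_t$. Then $g_t$ is a nondecreasing function of $z_1,\dots,z_t$ with values in $[0,1]$. As $f_t\le f_{t+1}$, we have $g_t=\Phi_{t+1}g_t\le g_{t+1}$.

Draw $\omega$ uniformly from $(0,1)$, and let $\tau_\omega$ be the first $t$ with $g_t\ge\omega$. For fixed $\omega$, let $v(z)$ be the $\Prb_u$-probability that $\tau_\omega<\infty$, given that the bits begin with $z$. The event $\tau_\omega<\infty$ is increasing in the bits, so $v$ is a score. Clearly $\tau(v)\le\tau_\omega$. Averaging over $\omega$, we get $\Prb_p(\tau_\omega\le t)=\E_pg_t\ge\E_pf_t$ and $\E v(\emptyset)=\lim_t\E_ug_t=\lim_t\E_uf_t=\alpha$.
\end{proof}

\subsection{Lower Bounds}

We now go in the other direction, and turn a search algorithm into a test.

\begin{lem}\label{totest}
Let $\mathcal A$ be a $\delta$-universal algorithm that may ask general questions.
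\begin{enumerate}
\item There are tests $\tau_1,\dots,\tau_n$ of levels $\alpha_1,\dots,\alpha_n$ such that, for all $i,p,t$, we have $\sum_{j\ne i}\alpha_j\le\delta$ and $\Prb_p(\tau_i\le t)=\Prb_{i,p}(\mathcal A\text{ returns $i$ within $t$ queries})$.
\item There are a cell $i$ and a test $\tau^*$ of level at most $\frac{\delta}{(1-\delta)(n-1)}$ such that $(1-\delta)\E_p\tau^*\le\E_{i,p}T$ for all $p\in(u,1)$.
\end{enumerate}
\end{lem}
\begin{proof}
The test $\tau_i$ simulates $\mathcal A$. To a question $x$ it answers $x(i)$ if its next bit is $1$, and a uniformly random other label otherwise. It stops if and when $\mathcal A$ returns $i$. Under $\Prb_p$ this is a run of $\mathcal A$ with target $i$. Under $\Prb_u$ the answers are uniform for every $i$, so $\alpha_j$ is the probability that $\mathcal A$ returns $j$ on uniform answers.

The probability that $\mathcal A$ errs on target $i$ within $t$ queries is a polynomial in $p$. It is at most $\delta$ on $(u,1)$, and hence also at $u$. Letting $t\to\infty$ gives $\sum_{j\ne i}\alpha_j\le\delta$, which proves the first part.

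In particular some $i$ has $\alpha_i\le\delta/(n-1)$. Let $\tau^*$ act like $\tau_i$, but start a fresh simulation whenever $\mathcal A$ returns another cell. Its level is $\alpha_i/(1-\sum_{j\ne i}\alpha_j)$. If $\E_{i,p}T<\infty$, each simulation returns $i$ with probability at least $1-\delta$, and Wald's identity gives $\E_p\tau^*\le\E_{i,p}T/(1-\delta)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
The level of $\tau^*$ is at most $4\delta/n=4e^{-\Lambda}$. By Lemma \ref{testlower} and Markov's inequality, the values of $p$ with $I(p)\E_p\tau^*<\Lambda+\frac12\ln\Lambda-s$ form a set of measure $O(e^{-s})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
For the first part, take the tests $\tau_j$ of Lemma \ref{totest}, turn them into random scores by Lemma \ref{shift}, and let $\mathcal B$ be our algorithm with these scores. Apply Lemma \ref{run} for each value of the scores, and average.

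For the second part let $\alpha=\delta/(n-1)$. Take any test $\tau$ of level at most $\alpha$, and give every cell the score obtained from it by Lemma \ref{shift}. The resulting algorithm is $\delta$-universal and has $\E_{i,p}T\le\E_p\tau$. Hence $Q_J(n,\delta)\le C_J(\alpha)$.

Conversely, given $\mathcal A$, run $\tau^*$ with probability $1-2\delta$ and $\tau(\frac\alpha2M)$ otherwise. This test has level at most $\frac{1-2\delta}{1-\delta}\alpha+\delta\alpha\le\alpha$. By Lemma \ref{testupper}, its expected length is at most $\E_{i,p}T+O_J(\delta\ln\frac n\delta)$ for all $p\in J$.
\end{proof}

The algorithm $\mathcal B$ may fail to halt, with probability at most that of $\mathcal A$ not returning the target. Adding $(\epsilon/n)M$ to every score makes it halt almost surely, and adds at most $\epsilon$ to the error bound.

\section{Improving the Dependency on $\delta$ for Known Noise}

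In this section and the next, $k=1$ and $p$ is known. Write $I=I(p)$, $D=D(p)$, $r=p/q$ and $\ell=\ln r$, so that $\lambda=2p-1$ and $D=\lambda\ell$. The series $I=\sum_{m\ge1}\frac{\lambda^{2m}}{2m(2m-1)}$ and $D=\sum_{m\ge1}\frac{2\lambda^{2m}}{2m-1}$, and the inequality $\ell\le2\sinh(\ell/2)=\lambda/\sqrt{pq}$, give
\begin{equation}\label{facts}
\lambda^2/2\le I\le\lambda^2\le\lambda,\qquad D\ge4I,\qquad pq\ell^2\le2I .
\end{equation}
The query at \emph{cut} $c$ asks whether the target is at most $c$. The algorithm can simulate the cuts $0$ and $n$ with its own coins.

Once $p$ is known, it is cheaper to verify a candidate than to keep searching. This idea comes from \cite{Bur76,YI79}, and is used for comparisons in \cite{BH07,GX23}. To lose only a constant we must discard wrong candidates quickly, and resume the search where it stopped.

Fix $0<\eta\le1/2$, and let $A=\lceil\ln(2/\eta)/\ell\rceil$ and $B=\lceil(\ln4)/\ell\rceil$. The procedure Check$(j)$ keeps a counter for each of the cuts $j-1$ and $j$, both starting at $0$. It queries the cut with the smaller counter, breaking ties to the left. That counter goes up by $1$ if the answer agrees with $j$, and down by $1$ otherwise. The procedure accepts when both counters equal $A$, and rejects when one equals $-B$.

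\medskip\noindent\fbox{\begin{minipage}{0.95\linewidth}
Start with $w_j=1/n$ for all $j$.
\begin{enumerate}
\item While some $w_j\ge1$: halve $w_j$, run Check$(j)$, and return $j$ if it accepts.
\item Ask the query of Lemma \ref{cut} with $b_j=w_j$. Multiply $w_j$ by $2p$ if the answer agrees with $j$, and by $2q$ otherwise. Go to step 1.
\end{enumerate}
\end{minipage}}\medskip

\begin{lem}\label{check}
If $j$ is wrong, Check$(j)$ accepts with probability at most $\eta/2$, and its expected cost is $O(1/I)$. If $j$ is the target, it accepts with probability $a\ge1/2$, and its expected cost is at most $2Aa/\lambda+1/D$.
\end{lem}
\begin{proof}
Each counter, watched at its own moves, is a biased $\pm1$ walk. Such a walk ever gets $h$ steps against its drift with probability $r^{-h}$, and $\sum_{h\ge1}r^{-h}=1/(r-1)\le1/\ell$. Since only the smaller counter moves, a counter never exceeds the running maximum of the other by more than $1$.

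If $j$ is wrong, exactly one of the two cuts separates it from the target, and that counter has drift $-\lambda$. Its maximum $H$ satisfies $\Prb(H\ge A)\le\eta/2$ and $\E H\le1/\ell$. The other counter minus this one has drift $\lambda$ at every query, and ends at no more than $H+1+B$. So the expected cost is at most $(1/\ell+1+B)/\lambda$, which is $O(1/I)$ by (\ref{facts}).

If $j$ is the target, both counters have drift $\lambda$, so $1-a\le2r^{-B}\le1/2$. Their final sum is $2A$ on acceptance. On rejection it is at most the maximum $H$ of the counter that reached $-B$, and $\Prb(\text{reject},H\ge h)\le2r^{-h-B}\le r^{-h}$. The expected final sum is thus at most $2Aa+1/\ell$, and it equals $\lambda$ times the expected cost.
\end{proof}

\begin{lem}\label{knownupper}
For every target, the algorithm errs with probability at most $\eta$, and makes at most $\frac{\ln n}{I}+\frac{2\ln(1/\eta)}{D}+O(1/I)$ queries in expectation.
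\end{lem}
\begin{proof}
Let $N$ count the checks of wrong cells so far. Each of them removes at least $1/2$ from $\sum_{j\ne i}w_j$. Step 2 changes $w_j$ by $2\lambda w_j(\one[y=x(j)]-1/2)$. By Lemma \ref{cut}, $\sum_{j\ne i}w_j+N/2$ is therefore a supermartingale, and $\E N\le2$. By Lemma \ref{check} the error probability is at most $\eta$, and the wrong checks cost $O(1/I)$ in all.

The number $N'$ of checks of the target has $\E N'\le1/a\le2$. These checks cost at most $2A/\lambda+2/D=2\ln(1/\eta)/D+O(1/I)$ in all.

Each execution of step 2 adds to $\ln w_i$ an independent increment of mean $I$. Since $w_i<2$ at all times, the sum of these increments never exceeds $\ln(2n)+N'\ln2$. By Wald's identity and monotone convergence, step 2 is executed at most $\ln(8n)/I$ times in expectation.
\end{proof}

Finally we give up at the start with some probability, as in \cite{PPV11,GX23}. Let $\eta=1/(\frac1\delta+\ln n)<\delta$. With probability $\delta-\eta$ return an arbitrary cell, and otherwise run the algorithm above. The error is at most $\delta$, and the cost in Lemma \ref{knownupper} is multiplied by $1-\delta+\eta$. As $\eta\ln n\le1$ and $\eta\ln(1/\eta)\le1$, this proves the upper bound of Theorem \ref{known}.

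\section{Lower Bounds for Known Noise}

As in \cite{GX23}, we charge separately for locating the target and for verifying its two sides. The new point is to define the two kinds of queries so that each count loses only $O(1/I)$, and so that only $O(1/I)$ queries are of both kinds.

Fix an algorithm with error at most $\delta$ and finite expected cost on every target. We regard its random bits as part of the transcript, and let it ask dummy queries after it halts at time $T$. Let $\Prb_j$ be the law of the transcript for target $j$, and $\Prb_0$ its law when the answers are fair coins. Let $w_j$ start at $1/n$ and be multiplied by $2p$ or $2q$ after every answer, according to whether the answer agrees with $j$. Then $nw_j$ is the likelihood ratio of $\Prb_j$ to $\Prb_0$.

Let $\Prb,\E$ refer to a target $i$ drawn uniformly from $\{2,\dots,n-1\}$. If $F_1,\dots,F_n$ are events determined at a common stopping time, and this time is finite on each of them, then
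\begin{equation}\label{change}
\Prb(F_i)\le\frac{n}{n-2}\,\E_0\sum_jw_j\one[F_j]\le3\,\E_0\sum_jw_j\one[F_j].
\end{equation}
Put
\[
L=\sum_{j<i}w_j/w_i,\qquad R=\sum_{j>i}w_j/w_i,\qquad W=\sum_jw_j .
\]
A query at cut $c$ is \emph{light} if $w_i<1$ when it is asked. It is \emph{confirming} if $c<i$ and $L\le1/3$, or if $c\ge i$ and $R\le1/3$. Counting among the first $T$ queries,
\begin{equation}\label{count}
T\ge N_{\rm light}+N_{\rm conf}-N_{\rm both}.
\end{equation}
Let $\mathcal C$ be the event that the output is right. Call a run \emph{late} if $T\ge t_0:=\lceil\ln n/(2I)\rceil$, and let $\beta=\Prb(\text{late and wrong})$.

\begin{lem}\label{both}
$\E N_{\rm both}\le128/I$.
\end{lem}
\begin{proof}
Fix a transcript and the next cut $c$. Consider the cells $j>c$ for which this query would be both light and confirming, if $j$ were the target. Suppose there are some, and let $m$ be the last. Their total weight is at most
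\[
\sum_{j\le m}w_j\le\tfrac43w_m\le\tfrac43\min(1,W)\le\tfrac43\sqrt W .
\]
Also the weight to the left of the cut is at most $w_m/3$, and hence at most $W/4$. The cells $j\le c$ are symmetric, and the two cases exclude each other. Call a query \emph{lopsided} if one of its sides has weight at most $W/4$. By (\ref{change}),
\[
\E N_{\rm both}\le4\sum_{t\ge0}\E_0\big[\sqrt{W(t)};\ \text{query $t+1$ is lopsided}\big].
\]
Under $\Prb_0$ a query multiplies $W$ by $1\pm\lambda\Delta$ with equal probabilities, where $\Delta W$ is the difference between the weights of its sides. We have $\frac12(\sqrt{1+x}+\sqrt{1-x})\le1-x^2/8$, and $\Delta\ge1/2$ for a lopsided query. So $\sqrt W$ is a supermartingale that starts at $1$, and loses at least $\lambda^2\sqrt W/32$ in expectation at each lopsided query. The sum above is therefore at most $32/\lambda^2\le32/I$.
\end{proof}

\begin{lem}\label{light}
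$I\cdot\E N_{\rm light}\ge(1-\delta+\beta/4)\ln n-8$. Moreover $\Prb(\mathcal C\text{ and not late})=O(1/\ln n)$.
\end{lem}
\begin{proof}
The process $Z(t)=\ln(nw_i(t))$ is a random walk whose steps have mean $I$ and variance $pq\ell^2\le2I$. Since $e^{-Z}$ is a martingale, Ville's inequality gives $\E[-\inf_tZ(t)]\le1$. Only one cell is returned, so (\ref{change}) gives
\begin{equation}\label{tail}
\Prb(\mathcal C,\ Z(T)\le\ln n-s)\le3e^{-s}.
\end{equation}
Let $\nu$ be the smaller of $T$ and the first time that $Z\ge\ln n$. Then $N_{\rm light}\ge\nu$, and $I\,\E\nu=\E Z(\nu)$. We split this expectation into three parts.

On $\mathcal C$ we use $Z(\nu)\ge\min(\ln n,Z(T))$. By (\ref{tail}) this part is at least $(1-\delta)\ln n-3$.

On late wrong runs, $Z(\nu)\ge\min(\ln n,\inf_{t\ge t_0}Z(t))$, and so
\[
Z(\nu)\ge\tfrac14\ln n-\big(\tfrac14\ln n-Z(t_0)\big)^+-\big(Z(t_0)-\inf_{t\ge t_0}Z(t)\big).
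\]
The last bracket has mean at most $1$. Let $X=It_0-Z(t_0)$. The first bracket is at most $(X-\frac14\ln n)^+\le X^2/\ln n$, and $\E X^2\le2It_0\le3\ln n$. So this part is at least $\frac\beta4\ln n-4$.

The remaining runs contribute at least $\E\inf_tZ(t)\ge-1$. This proves the first claim.

For $t<t_0$ we have $It<\frac12\ln n$. Hence a correct run that is not late has either $Z(T)\le\frac34\ln n$, or $Z(t)-It>\frac14\ln n$ for some $t<t_0$. By (\ref{tail}) and Kolmogorov's maximal inequality, such runs have probability at most $3n^{-1/4}+16/\ln n$.
\end{proof}

\begin{lem}\label{conf}
$D\cdot\E N_{\rm conf}\ge2(1-\delta)\max(\ln\frac1\delta,\ln\ln n)-\beta\ln n-O(1+\ell)$.
\end{lem}
\begin{proof}
Let $x_0=1/(3r)$. Define $\phi(x)=\ln(x_0/x)+x/x_0-1$ for $0<x\le x_0$, and $\phi(x)=0$ for $x\ge x_0$. Then $\phi(x)\ge\max(0,\ln(x_0/x)-1)$, and $\phi(x)+\ln x$ is concave. Initially $L,R\ge1$, so $\phi(L)=\phi(R)=0$.

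A cut $c\ge i$ does not change $L$. A cut $c<i$ multiplies it by $1-f+fY$. Here $f\in[0,1]$ is the share of $L$ that lies to the left of the cut, and $Y$ equals $1/r$ with probability $p$ and $r$ otherwise. If $L>1/3$ before the query, then $\phi(L)$ stays $0$. In any case $\E Y=1$, so by Jensen's inequality $\phi(L)+\ln L$ does not rise in expectation. The expected rise of $\phi(L)$ is therefore at most
\[
\E[-\ln(1-f+fY)]\le f\,\E[-\ln Y]\le D.
\]
The same holds for $R$ with the sides exchanged. Optional stopping and Fatou's lemma now give, for the values at time $T$,
\[
\E[\phi(L)+\phi(R)]\le D\,\E N_{\rm conf}.
\]

Let $\mathcal H$ be either the sure event or the event that the run is late. As $w_j/w_i$ is the likelihood ratio of $\Prb_j$ to $\Prb_i$,
\[
\E[L+R;\ \mathcal C\cap\mathcal H]=\frac1{n-2}\sum_{m=2}^{n-1}\sum_{j\ne m}\Prb_j(\mathcal H,\text{ output }m)\le\Prb(\mathcal H\setminus\mathcal C)+\frac{6\delta}{n}.
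\]
The last term accounts for $j=1$ and $j=n$. For every $a>0$ we have $\ln(1/x)\ge\ln a-ax$, and hence $\phi(x)\ge\ln a-ax-O(1+\ell)$. Use this bound on $\mathcal C\cap\mathcal H$, and $\phi\ge0$ elsewhere, to get
\[
D\,\E N_{\rm conf}\ge2\,\Prb(\mathcal C\cap\mathcal H)\ln a-a\Big(\Prb(\mathcal H\setminus\mathcal C)+\frac{6\delta}n\Big)-O(1+\ell).
\]
For the sure event and $a=1/\delta$, this is at least $2(1-\delta)\ln\frac1\delta-O(1+\ell)$. For late runs, Lemma \ref{light} gives $\Prb(\mathcal C\cap\mathcal H)\ge1-\delta-O(1/\ln n)$. Taking $a=\ln n$, we get at least $2(1-\delta)\ln\ln n-\beta\ln n-O(1+\ell)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{known}]
Substitute the three lemmas in (\ref{count}). By (\ref{facts}) we have $(1+\ell)/D=O(1/I)$, so
\[
\E T\ge(1-\delta)\left(\frac{\ln n}I+\frac{2\max(\ln\frac1\delta,\ln\ln n)}D\right)+\beta\ln n\left(\frac1{4I}-\frac1D\right)-O(1/I).
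\]
The term with $\beta$ is nonnegative because $D\ge4I$. The maximum is at least $\ln(\frac1\delta+\ln n)-\ln2$. Finally, the worst target costs at least as much as the random one.
\end{proof}

\appendix
\section{A Review of Mixture Tests}

Tests based on (\ref{mix}) are due to Robbins and his coauthors (see \cite{Rob70}). Pollak \cite{Pol78} showed that on a compact interval of alternatives, the minimax value of $I(p)\E_p\tau$ at level $e^{-\Lambda}$ is $\Lambda+\frac12\ln\Lambda+O(1)$. An iterated logarithm as $p$ approaches the null value appears already in Farrell's lower bound \cite{Far64}. We need forms of Pollak's result that hold on all of $(u,1)$ and allow randomized tests, so we include proofs. The second lemma is in the spirit of Rissanen's lower bound for universal coding \cite{Ris84}.

\begin{lem}\label{testupper}
There is a prior $\pi$ such that for all $\Lambda\ge1$ and $p\in(u,1)$,
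\[
I(p)\,\E_p\tau(e^{-\Lambda}M)\le\Lambda+\tfrac12\ln\Lambda+3\ln\ln\frac{4e}{p-u}+O(1).
\]
\end{lem}
\begin{proof}
Parametrize $p$ by $\theta\in(0,1)$, where $1-p=(1-u)(1-\theta)^2$. Let $\pi$ give $\theta$ the density $1/(\theta\ln^2(e/\theta))$, which integrates to $1$. We have $\theta/2\le p-u\le2\theta$. Let $d(\cdot\|\cdot)$ be the binary relative entropy. Then $I(p)=d(p\|u)\ge\theta^2/2$ by Pinsker's inequality. If $p'$ corresponds to $\theta'\le\theta$, then $0\le p-p'\le2(1-u)(\theta-\theta')(1-\theta')$, and so
\[
d(p\|p')\le\frac{(p-p')^2}{p'(1-p')}\le4k(\theta-\theta')^2 .
\]
Put $h=\ln\ln(2e/\theta)>0$, $G=\Lambda+2h+\ln K$ and $\gamma=(16kG)^{-1/2}\le1/4$. The window $(1-\gamma)\theta\le\theta'\le\theta$ has prior mass at least $\gamma e^{-2h}$. On this window $d(p\|p')\le\theta^2/(4G)\le I(p)/(2G)$.

Restrict (\ref{mix}) to the window and apply Jensen's inequality. This gives
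\[
\ln M(z_1\dots z_t)\ge\ln\gamma-2h+\sum_{s\le t}\psi(z_s),
\]
where $\psi(1)$ and $\psi(0)$ are the $\pi$-averages of $\ln\frac{p'}u$ and $\ln\frac{1-p'}{1-u}$ over the window. We have $\psi\le\ln K$ and $\E_p\psi\ge I(p)(1-\frac1{2G})$. The test has stopped once the sum reaches $\Lambda+2h+\ln(1/\gamma)$, so by Wald's identity
\[
I(p)\,\E_p\tau\le\frac{G+\frac12\ln(16kG)}{1-1/(2G)}\le G+\tfrac12\ln G+O(1).
\]
It remains to note that $\ln G\le\ln\Lambda+2h+\ln K$ and $h\le\ln\ln\frac{4e}{p-u}$.
\end{proof}

\begin{lem}\label{testlower}
If $\Lambda\ge1$ and $\tau$ has level at most $4e^{-\Lambda}$, then $\int_u^1e^{-I(p)\E_p\tau}\,dp=O(e^{-\Lambda}/\sqrt\Lambda)$.
\end{lem}
\begin{proof}
Let $m=\lceil\Lambda/(2\ln K)\rceil$. The likelihood ratio of $\Prb_p$ to $\Prb_u$ on $m-1$ bits is at most $K^{m-1}\le e^{\Lambda/2}$, so $\Prb_p(\tau<m)\le4e^{-\Lambda/2}$. Replacing $\tau$ by $\max(\tau,m)$ therefore keeps the level and adds $O(1)$ to $I(p)\E_p\tau$. So assume $\tau\ge m$.

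Let $\hat p$ be the mean of the first $m$ bits, and let $g_p=\frac{\sqrt m}2e^{-\sqrt m|p-\hat p|}$. Then $\int g_p\,dp\le1$ for every outcome, and $\E_p\ln g_p\ge\ln\frac{\sqrt m}2-\frac12$. Suppose $\E_p\tau<\infty$, and let $Z$ be the logarithm of the likelihood ratio of $\Prb_p$ to $\Prb_u$ at time $\tau$. Wald's identity gives $\E_pZ=I(p)\E_p\tau$, and by Jensen's inequality
\[
\E_u[g_p;\ \tau<\infty]=\E_p[g_pe^{-Z}]\ge\frac{\sqrt m}{2\sqrt e}\,e^{-I(p)\E_p\tau}.
\]
The outer inequality is trivial when $\E_p\tau=\infty$. The integral of the left side over $p$ is at most the level of $\tau$, and the lemma follows.
\end{proof}

\end{document}
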